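# A Streaming Perspective on Byte-Pair Encoding: Tight Pass–Memory Bounds for Greedy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Byte-Pair Encoding (BPE) can be trained by holding the corpus in memory or by rescanning it once per merge. We determine what is possible between these extremes. For $M$ merges on a read-only string of length at most $N$, training with $S$ bits of memory takes $\Theta(1+M\log M/\log S)$ sequential passes in the worst case. This holds for fixed $\varepsilon>0$, large $M$, alphabets of $256$ to $\mathrm{poly}(M)$ symbols, and $\mathrm{poly}(M,\log N)\le S\le (N/M^{17})^{1-\varepsilon}$. The lower bound is unconditional and allows randomization.

On alphabets of $M$ to $\mathrm{poly}(M)$ symbols, merely predicting greedy's compression utility has a sharp threshold at $\alpha=\frac12(1-e^{-2})\approx0.432$. One pass with small memory, though exponential time, gives an $(\alpha-\varepsilon)$-estimate. An $(\alpha+\varepsilon)$-estimate takes as many passes as exact training, up to a constant factor.

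## 1 Introduction

Byte-Pair Encoding (Gage, 1994; Sennrich et al., 2016) builds a subword vocabulary by repeatedly merging the most frequent pair of adjacent tokens. Each merge changes the counts that determine the next one, which is inconvenient when the corpus does not fit in memory. Zouhar et al. (2023) discuss three ways to organize the work. The first rescans the string for each of the $M$ merges and takes $\mathcal O(NM)$ time. The second takes $\mathcal O(N\log M)$ time but, like Re-Pair (Larsson and Moffat, 2000), stores the whole string. The third, non-iterative BPE, counts short substrings once and gives up on reproducing the greedy vocabulary. Batching several merges per scan (Morgan, 2024) is a practical compromise. It is natural to ask whether one algorithm can combine few scans, little memory and the greedy output.

We show that in the worst case it cannot. On the byte alphabet, for large $M$ and $M^2\le S\le(N/M^{17})^{1-\varepsilon}$, an algorithm with $S$ bits of memory needs $\Omega(M\log M/\log S)$ passes over a read-only string (Theorem 3.8). For example, let $N=M^a$ for a large constant $a$. Even with $N^{0.99}$ bits, an algorithm can then determine only $\mathcal O(1)$ merges per pass on average. Trying every short continuation of the merge sequence in parallel matches the bound once $S\ge\mathrm{poly}(M,\log N)$ (Theorem 4.1).

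Our second result connects this question to the approximation guarantee of BPE. Zouhar et al. (2023) bound the ratio between greedy and optimal compression utility by $\frac1\sigma(1-e^{-\sigma})$, where $\sigma$ is a curvature parameter. Kozma and Voderholzer (2026) place the worst-case ratio between $\frac13$ and $\alpha=\frac12(1-e^{-2})$, and Baliga et al. (2026a) prove that it equals $\alpha$. Their guarantee lets us predict greedy's utility to a factor $\alpha-\varepsilon$ in one pass (Theorem 5.1). On alphabets of at least $M$ symbols, reaching $\alpha+\varepsilon$ is subject to the full lower bound above. So is recovering a $\frac12+\varepsilon$ fraction of greedy's vocabulary (Theorem 3.7).

To our knowledge, these are the first multi-pass lower bounds for BPE training. The space bounds of Dalirrooyfard and Ye (2026) concern applying a given merge list online, and Gagie and Gawrychowski (2010) study grammar size in a streaming model. Closest in spirit is the pass lower bound of Assadi et al. (2019) for the greedy maximal independent set. Reducing from pointer chasing is a standard method for streams (Feigenbaum et al., 2009). Our contribution is a corpus on which greedy BPE follows pointers at $\Omega(\log M)$ bits per merge, which is the highest possible rate up to a constant.

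## 2 Formalizing Streaming BPE Training

We begin with the mechanism behind the lower bound and then fix the model.

### 2.1 A Worked Example

Fix a letter $h$. To **fire** another letter $z$ means to apply the merge $[h,z]$ and then the merge $[z,h]$. Consider the word $a\,h\,b\,h\,c\,h\,d$.

| Letters fired | Result | Pair $(h,d)$ |
|---|---|---|
| $a,b,c$ | $[a,h]\ [b,h]\ [c,h]\ d$ | destroyed |
| $a,c$ | $[a,h]\ b\ [h,c]\ h\ d$ | survives |
| $b,a,c$ | $a\ [h,b]\ [h,c]\ h\ d$ | survives |

*Example 1: The word loses its last pair only if $a$, $b$ and $c$ are fired in this order.*

The word acts as one entry of a lookup table. It recognizes a history of merges and responds by lowering the count of a future candidate. A corpus can contain many more such entries than fit in memory, and an algorithm does not know which of them matter until it knows the history.

### 2.2 Merges

We use the notation of Zouhar et al. (2023). A **token** is a letter of the alphabet $\Sigma$ or a **merge** $[\mu',\mu'']$ of two tokens. Its **yield** is the string it spells. Applying a merge replaces adjacent occurrences of its two tokens from left to right. The **gain** of the merge is the number of replacements. The **compression utility** $\kappa_{\boldsymbol x}(\boldsymbol\mu)$ of a merge sequence on a string $\boldsymbol x$ is the sum of its gains.

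A **greedy run** $\boldsymbol\mu^\dagger$ makes $M$ merges, each of maximum gain. The **count** of a pair of tokens is its number of adjacent occurrences. Gain is at most count, with equality when the two tokens differ. A **corpus** is a multiset of words. On a corpus, merges act within words and counts are summed. We write $V=|\Sigma|+M$ and take logarithms to base 2.

### 2.3 The Streaming Training Problem

**Definition 2.1.** A **$(p,S)$-algorithm** knows $\Sigma$, $M$ and $N$. It reads a string of length at most $N$ from left to right $p\ge1$ times, keeps at most $S$ bits between symbols, and then produces its output. It may use randomness and unlimited computation. On every input, it must be correct with probability at least $\frac34$.

**Definition 2.2.** A **$\gamma$-estimate** for $\boldsymbol x$ is a number between $\gamma\,\kappa_{\boldsymbol x}(\boldsymbol\mu^\dagger)$ and $\kappa_{\boldsymbol x}(\boldsymbol\mu^\dagger)$.

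An output counts as correct if it is correct for some greedy run. Our lower bounds therefore hold for every tie-breaking rule.

## 3 A Lower Bound on the Number of Passes

We prove that
$$p=\Omega\!\left(\frac{M\log M}{\log S}\right)$$
under the conditions of Theorems 3.7 and 3.8. Throughout this section and App. A, $\varepsilon\in(0,\frac12)$ is fixed and $M$ is sufficiently large in terms of $\varepsilon$.

### 3.1 Properties of Chains

That overlapping merges can carry an effect along a word is known from the study of BPE's lookahead (Berglund and van der Merwe, 2023). We need the following form of it.

**Definition 3.1.** For distinct letters $z_1,\dots,z_j$ other than $h$, the **chain** $\langle z_1,\dots,z_j\rangle$ is the word $z_1hz_2h\cdots hz_j$.

**Proposition 3.2.** *Suppose that distinct letters are fired one after another and no other merge is applied. Consider a word beginning with $\langle z_1,\dots,z_j\rangle$, where $j\ge2$ and $z_j$ has not been fired. The $h$ before $z_j$ has been merged if and only if $z_1,\dots,z_{j-1}$ have all been fired, in this order. In that case it was merged when $z_{j-1}$ was fired.*

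*Proof.* Since $z_j$ has not been fired, only $[z_{j-1},h]$ can take this $h$. It does so exactly when the merge $[h,z_{j-1}]$, applied just before it, has not taken $z_{j-1}$. For $j=2$ this always holds, because $z_1$ begins the word. For $j>2$ it holds exactly when the $h$ before $z_{j-1}$ was already merged. By induction, this means that $z_1,\dots,z_{j-2}$ were fired in order before $z_{j-1}$. ∎

### 3.2 The Greedy Algorithm as an Interpreter

Set
$$R=\lfloor\varepsilon M/4000\rfloor,\quad K=\lceil2\log M\rceil,\quad D=\lceil6R/K\rceil,\quad q=\lceil\sqrt M/2\rceil,\quad m=2q.$$
Then $6R\le DK\le7R$, $\log D=(1-o(1))\log M$, and $M\le m^2=(1+o(1))M$.

**Definition 3.3.** A **program of width $t$**, where $1\le t\le R$, has rounds $r=0,\dots,R-1$. Round $r$ has a set $I_r$ of at most $t$ earlier rounds and a **table** $f_r:\mathbb Z_D^{I_r}\to\mathbb Z_D$. Its **value** is
$$v_r=f_r\big((v_i)_{i\in I_r}\big).$$
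The program also specifies a round $\rho\le R-m-2$ and a value $v^*$. It **accepts** if $v_\rho=v^*$ and **rejects** otherwise. It is **admissible** if no value is taken by more than $K$ rounds.

Greedy BPE can execute an admissible program with six merges per round. The outcome then decides how well the remaining merges compress.

**Proposition 3.4.** *There is an alphabet $Y$ of at most $M$ letters, with two disjoint sets of letter pairs called **outer** and **inner**, for which the following holds. Let the tables of a width-$t$ program be divided between Alice and Bob, with all its other data known to both. Put $g=\lceil M/2\rceil M^{t+7}$.*

*Without communicating, the players can write strings $\boldsymbol y_A,\boldsymbol y_B\in Y^*$ such that $\boldsymbol y=\boldsymbol y_A\boldsymbol y_B$ has length at most $M^{t+10}$ and no letter pair has count above $64g$. If the program is admissible, every greedy run on $\boldsymbol y$ has these properties.*

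1. *Every gain exceeds $2g$.*
2. *If the program rejects, then $\kappa_{\boldsymbol y}(\boldsymbol\mu^\dagger)\ge32gM$, and merges $6R+1,\dots,M$ are outer pairs.*
3. *If it accepts, then $\kappa_{\boldsymbol y}(\boldsymbol\mu^\dagger)\le(\alpha+\varepsilon/2)\,32gM$. Merge $6R+1$ is an inner pair, as are all but at most $\varepsilon M/2$ of the merges.*

*Proof.* See App. A.1 to A.3. ∎

We can also make greedy assemble the letters of $Y$ from bytes before it starts on the program.

**Proposition 3.5.** *There are a byte string $\boldsymbol x_0$, an injective fixed-length byte code $\varphi$ for $Y$, and a number $M'<1024M$, all depending only on $\varepsilon$, $M$ and $t$, with the following property. For each $\boldsymbol y$ obtained from an admissible program, $\boldsymbol x_0\varphi(\boldsymbol y)$ has length at most $M^{t+12}$. On this string, greedy's merges $M'+1,\dots,M'+M$ have as yields the images under $\varphi$ of the yields of a greedy run on $\boldsymbol y$, in order.*

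*Proof.* See App. A.4. ∎

### 3.3 Counting Passes

In **pointer chasing**, Alice holds $F_A:[W]\to[W]$ and Bob holds $F_B:[W]\to[W]$. Put $\pi_0=1$. Let $\pi_j=F_A(\pi_{j-1})$ for odd $j$ and $\pi_j=F_B(\pi_{j-1})$ for even $j$. We use the following result, which sharpens bounds of Nisan and Wigderson (1991) and Yehudayoff (2020).

**Theorem 3.6** (Mao et al., 2024, Theorem 1.2 and Corollary 1.3). *A public-coin protocol with at most $T-1$ messages, the first sent by Alice, that computes $\pi_T\bmod2$ with error at most $\frac13$ communicates $\Omega(W/T)$ bits.*

**Theorem 3.7.** *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that the following holds for all sufficiently large $M$. Let $|\Sigma|\ge M$ and $M^2\le S\le(N/M^{17})^{1-\varepsilon}$. Suppose a $(p,S)$-algorithm solves either of these tasks:*

1. *output an $(\alpha+\varepsilon)$-estimate;*
2. *output $M$ distinct subwords, at least $(\frac12+\varepsilon)M$ of which are yields of merges in $\boldsymbol\mu^\dagger$.*

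*Then $p\ge cM\log M/\log S$.*

*Proof.* Put
$$t=\left\lceil\frac{\log(SM^3)}{\log D}\right\rceil,\qquad W=D^t,\qquad T=\left\lfloor\frac{R-m-2}{t}\right\rfloor.$$
Then $W\ge SM^3$ and $t\le4\log S/\log M$. Moreover,
$$M^{t+12}\le M^{13}(SM^3)^{\log M/\log D}\le S^{1+\varepsilon}M^{17}\le N. \tag{1}$$
It suffices to show $2p\ge T$, because then $3p\ge T+1>(R-m-2)/t$. Suppose instead that $2p\le T-1$. In particular, $t\le R$.

We turn an instance of pointer chasing into a program. Identify $[W]$ with $\mathbb Z_D^t$, and draw independent uniform public masks $\eta_0,\dots,\eta_{R-1}\in\mathbb Z_D$. Divide the first $Tt$ rounds into $T$ blocks of length $t$. The values in block $j$ will be the digits of $\pi_j$ plus their masks.

To achieve this, a round $r$ in block $j>1$ reads block $j-1$ and subtracts its masks. It applies $F_A$ or $F_B$, takes the appropriate digit, and adds $\eta_r$. Block 1 does the same starting from $\pi_0$. Round $\rho=Tt$ reads block $T$ and has value $(\pi_T\bmod2)+\eta_\rho$, and we set $v^*=1+\eta_\rho$. Each later round $r$ has value $\eta_r$. Alice knows the tables of the odd blocks, and Bob knows all the others. The program accepts exactly when $\pi_T$ is odd.

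For fixed $F_A$ and $F_B$, the vector of values is a fixed vector plus $\eta$, so it is uniform. The program is therefore inadmissible with probability at most
$$D\binom RK D^{-K}\le D\left(\frac{eR}{DK}\right)^K\le D\,2^{-K}\le\frac1M.$$

The players run the algorithm on $\boldsymbol y_A\boldsymbol y_B$ from Proposition 3.4, which is short enough by (1). They exchange its memory whenever the reading position passes from one part to the other.

If the program is admissible, a correct output tells Bob whether it accepts. In task 1, the estimate is at least $(\alpha+\varepsilon)32gM$ on rejection and at most $(\alpha+\varepsilon/2)32gM$ on acceptance. In task 2, more than half of the subwords are outer pairs on rejection, and more than half are inner pairs on acceptance. Bob announces the answer.

This protocol has $2p\le T-1$ messages, at most $MS$ bits, and error at most $\frac14+\frac1M\le\frac13$. Theorem 3.6 requires $\Omega(W/T)=\Omega(SM^2)$ bits, a contradiction for large $M$. ∎

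**Theorem 3.8.** *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that the following holds for all sufficiently large $M$. Let $|\Sigma|\ge256$ and $M^2\le S\le(N/M^{17})^{1-\varepsilon}$. Every $(p,S)$-algorithm that outputs a greedy run has $p\ge cM\log M/\log S$.*

*Proof.* Repeat the previous proof, building the program with $\lfloor M/1025\rfloor$ in place of $M$. Using Proposition 3.5, Alice writes $\boldsymbol x_0\varphi(\boldsymbol y_A)$ and Bob writes $\varphi(\boldsymbol y_B)$. The input is short enough by (1). The output includes merge $M'+6R+1$, whose yield encodes an outer pair on rejection and an inner pair on acceptance. ∎

## 4 A Matching Algorithm

The exact algorithm of Zouhar et al. (2023) enumerates merge sequences to find the best one. Enumerating only a few steps ahead gives a pass-optimal way to find the greedy one.

**Theorem 4.1.** *For every integer $t\ge1$, a deterministic algorithm computes a greedy run and its utility in $\lceil M/t\rceil$ passes with $\mathcal O(V^{2t}\log(NV))$ bits. Hence, for an absolute constant $C$, $\mathcal O(1+M\log V/\log S)$ passes suffice whenever $S\ge CV^6\log^2N$.*

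*Proof.* A merge $[\mu',\mu'']$ can be applied to a stream by a filter that holds at most one token. If the filter holds $\mu'$ and receives $\mu''$, it emits the merged token, holds nothing, and increments a counter. Otherwise it emits the token it holds, if any, and holds the new one. At the end of the stream it emits what it holds. Its counter then equals the gain.

In each pass, send the input through the filters of the merges already chosen. Feed the result into a tree of filters of depth $t$, in which each node has one child for every pair of tokens available at that node. In the last pass, truncate the tree at the remaining budget. There are $\mathcal O(V^{2t})$ filters in total, each using $\mathcal O(\log(NV))$ bits. After the pass, descend from the root, always to a child with the largest counter. This path gives the next greedy merges and their gains.

For the second claim, take $t=\lfloor\log S/(6\log V)\rfloor\ge1$. The memory is $\mathcal O(V^{3t}\log N)=\mathcal O(\sqrt S\log N)$, which is at most $S$ when $C$ is large enough. ∎

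**Corollary 4.2.** *Fix $\varepsilon\in(0,\frac12)$. Let $M$ be sufficiently large, $256\le|\Sigma|\le M^{\mathcal O(1)}$, and $CV^6\log^2N\le S\le(N/M^{17})^{1-\varepsilon}$. The optimal number of passes for greedy training is $\Theta(1+M\log M/\log S)$. If also $|\Sigma|\ge M$, the same holds for both tasks of Theorem 3.7.*

## 5 A One-Pass Estimate

We now show that the constant $\alpha$ in Theorem 3.7 cannot be lowered. Following Kozma and Voderholzer (2026), consider lists of $M$ rules, each merging two earlier symbols into a fresh one. Each rule may be applied to any set of non-overlapping occurrences. The **score** of a list on a string is the largest utility it can reach in this way. Let $\mathrm{OPT}$ be the largest score on $\boldsymbol x$. The main theorem of Baliga et al. (2026a) implies that, for every string and every greedy run,
$$\alpha\,\mathrm{OPT}\le\kappa_{\boldsymbol x}(\boldsymbol\mu^\dagger)\le\mathrm{OPT}. \tag{2}$$
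Unlike greedy's utility, $\mathrm{OPT}$ can be estimated accurately by ordinary sampling.

**Theorem 5.1.** *For $0<\varepsilon<\alpha$, an $(\alpha-\varepsilon)$-estimate can be computed with probability at least $\frac34$ in one pass with $\mathrm{poly}(V,1/\varepsilon)\log N$ bits, if computation time is unrestricted.*

*Proof.* Put $\delta=\varepsilon/(12|\Sigma|^2)$ and $b=\lceil M/\delta\rceil$. If $|\boldsymbol x|\le b$, store the string and answer exactly. Otherwise cut it into $J$ blocks of length $b$, the last possibly shorter. Then $Jb\le2|\boldsymbol x|$.

For a fixed list, encodings of the blocks combine into an encoding of $\boldsymbol x$. Conversely, an encoding of $\boldsymbol x$ splits into encodings of the blocks once we undo the replacements whose tokens span a cut. Each rule has at most one such replacement per cut. Thus the score on $\boldsymbol x$ is within $M(J-1)\le\delta|\boldsymbol x|$ of the sum of the block scores.

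Draw $\mathcal O(\delta^{-2}M\log V)$ independent uniform blocks by reservoir sampling. Block scores lie in $[0,b]$, and there are at most $V^{2M}$ lists. By Hoeffding's inequality and a union bound, with probability at least $\frac34$ every list has its sample mean within $\delta b$ of its true mean. Let $X$ be $J$ times the largest sample mean. Then $|X-\mathrm{OPT}|\le3\delta|\boldsymbol x|$.

Merging a most frequent letter pair shows that $\mathrm{OPT}\ge|\boldsymbol x|/(4|\Sigma|^2)$. Hence $|X-\mathrm{OPT}|\le\varepsilon\,\mathrm{OPT}$. Output $\alpha X/(1+\varepsilon)$. By (2), this is at most $\kappa_{\boldsymbol x}(\boldsymbol\mu^\dagger)$ and at least $\alpha(1-2\varepsilon)\kappa_{\boldsymbol x}(\boldsymbol\mu^\dagger)$. Finally, $\alpha(1-2\varepsilon)\ge\alpha-\varepsilon$. ∎

## 6 Conclusion

We showed that greedy BPE can execute lookup tables stored in its training corpus. In the parameter range of Corollary 4.2, this makes exhaustive lookahead an optimal way to trade memory for passes. On alphabets of at least $M$ symbols, it also gives the approximation ratio $\frac12(1-e^{-2})$ a second meaning: it is the accuracy to which greedy's utility can be predicted without paying, in passes, for training. Future work could treat alphabets smaller than 256 symbols and corpora presented in random order.

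## 7 Limitations

Our bounds concern worst-case inputs and sequential, read-only access. They do not cover algorithms that rewrite or index the corpus on disk. The hard strings contain carefully arranged near-ties, so batching may still work well on natural text. The bounds apply to reproducing or predicting greedy, and do not preclude finding a different good vocabulary quickly.

We have not optimized the constants or the factor $M^{17}$, and the estimator of §5 takes exponential time. The estimation lower bound needs a growing alphabet, because on a fixed alphabet greedy's utility is $(1-o(1))(|\boldsymbol x|-1)$ as $M\to\infty$ (Baliga et al., 2026b, Theorem 5).

## References

Sepehr Assadi, Yu Chen, and Sanjeev Khanna. 2019. Polynomial pass lower bounds for graph streaming algorithms. *STOC*.

Kundan Baliga, Aiden Xie, and Aditya Byju. 2026a. Greedy BPE with replacement counts achieves the tight approximation ratio $(1-e^{-2})/2$. arXiv:2611.08671.

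Kundan Baliga, Aiden Xie, and Aditya Byju. 2026b. GreedTok is a 0.3287-approximation, and greedy tokenizers lose order $1/\log k$ on fixed alphabets. arXiv:2611.07346.

Martin Berglund and Brink van der Merwe. 2023. Formalizing BPE tokenization. *NCMA*.

Mina Dalirrooyfard and Christopher Ye. 2026. Online tokenization with optimal delay in linear time. arXiv:2610.19139.

Joan Feigenbaum, Sampath Kannan, Andrew McGregor, Siddharth Suri, and Jian Zhang. 2009. Graph distances in the data-stream model. *SIAM Journal on Computing*, 38(5).

Philip Gage. 1994. A new algorithm for data compression. *The C Users Journal*, 12(2).

Travis Gagie and Paweł Gawrychowski. 2010. Grammar-based compression in a streaming model. *LATA*.

László Kozma and Johannes Voderholzer. 2026. Theoretical analysis of byte-pair encoding. *ESA*. Extended version, arXiv:2411.08671.

N. Jesper Larsson and Alistair Moffat. 2000. Off-line dictionary-based compression. *Proceedings of the IEEE*, 88(11).

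Xinyu Mao, Guangxu Yang, and Jiapeng Zhang. 2024. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.

Alexander P. Morgan. 2024. Batching BPE tokenization merges. arXiv:2408.04653.

Noam Nisan and Avi Wigderson. 1991. Rounds in communication complexity revisited. *STOC*.

Rico Sennrich, Barry Haddow, and Alexandra Birch. 2016. Neural machine translation of rare words with subword units. *ACL*.

Amir Yehudayoff. 2020. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 29(4).

Vilém Zouhar, Clara Meister, Juan Luis Gastaldi, Li Du, Tim Vieira, Mrinmaya Sachan, and Ryan Cotterell. 2023. A formal perspective on byte-pair encoding. *Findings of ACL*. arXiv:2306.16837.

## A Proofs

We first build a corpus and then join its words into a string. The corpus consists of **control words**, which execute the program, and **payload words**, which turn its outcome into a gap in utility.

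The payload adapts the examples with ratio $\alpha$ of Kozma and Voderholzer (2026) and Baliga et al. (2026a). The latter also use reusable separators, and they credit an independent example to Yang. We need to switch the bad behavior on and off, so we give a full analysis of our variant.

Throughout, put
$$U=M^{t+4},\qquad G=32M^3U,\qquad P=12U+2,\qquad\theta_r=G-2U+(R-r)P\quad(r\ge0).$$

### A.1 The Corpus

**Letters.** Besides $h$, there is a **clock** $c_r$ for each round. For $v\in\mathbb Z_D$ and $0\le k<K$, there are a **selector** $s_{v,k}$ and a **record** $a_{v,k}$, both said to have value $v$. The **hub pairs** of a clock, selector or record $z$ are $(h,z)$ and $(z,h)$.

The payload uses $q$ left flanks $\ell$, $q$ right flanks $\ell'$, and letters $w_0,\dots,w_{m-1}$, indexed modulo $m$. It also uses the last $m$ clocks, which we write as $u_i=c_{R-m+i}$ for $0\le i<m$.

**Control words.** There are five kinds.

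1. *Lookup words.* Take a round $r$ and choose a record for each $i\in I_r$, all distinct. Take a selector $s$ whose value differs from $f_r$ evaluated at the values of these records. List the clocks with indices in $I_r\cup(I_r+1)\cup\{r\}$ in increasing order. Insert the record chosen for $i$ between $c_i$ and $c_{i+1}$, and append $s$. For every such choice, include two copies of the chain on this list.
2. *Switch words.* For all $k$ and $i$, include two copies of $\langle c_\rho,a_{v^*,k},c_{\rho+1},u_i\rangle\,w_i$.
3. *Offset words.* For every selector $s$ and record $a$ of different values, include two copies of $s\,h\,a$.
4. *Conflict words.* For every ordered pair $z,z'$ of different values, each a selector or a record, include $6U$ copies of $z\,h\,z'$.
5. *Padding.* Add two-letter words until the hub pairs have exactly the counts in Table 1.

| $z$ | count of $(h,z)$ | count of $(z,h)$ |
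|---|---|---|
| $c_r$ | $\theta_r+4U$ | $\theta_r+2U$ |
| $s_{v,k}$ | $\theta_k$ | $\theta_k-1$ |
| $a_{v,k}$ | $\theta_k-2U$ | $\theta_k-4U$ |

*Table 1: Initial counts of the hub pairs.*

Call the first three kinds **light**. Their total length is at most
$$2R(DK)^{t+1}(6t+3)+16Km+6(DK)^2<U.$$
The first four kinds therefore have total length below $U+18U(2DK)^2<G/32$. All entries of Table 1 lie in $[G-6U,2G]$, so the padding exists. There are at most $30R$ hub pairs. We obtain two facts.

- **(F1)** The control words have total length at most $121RG$.
- **(F2)** At any time, a pair involving a merged token occurs fewer than $G/32$ times in control words, since it cannot occur in a two-letter word.

**Payload words.** Define
$$G_0=G,\qquad\beta_j=\lfloor(G_j-1)/q^2\rfloor,\qquad G_{j+1}=G_j-q\beta_j.$$
Since $G_j(1-1/q)\le G_{j+1}\le G_j(1-1/q)+q$, induction gives
$$G/16\le G(1-1/q)^j\le G_j\le G(1-1/q)^j+q^2\qquad(0\le j\le m). \tag{3}$$
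In particular, $G_{j+1}\le G_j-2$ for $j<m$.

For all $0\le i,j<m$ and all flanks $\ell,\ell'$, include $\beta_j$ copies of
$$\ell\;u_i\;w_{i+j}\;\ell'.$$
The **outer pairs** are $(\ell,u_i)$ and $(w_i,\ell')$. The **inner pairs of layer $j$** are $(u_i,w_{i+j})$. There are $m^2$ outer and $m^2$ inner pairs. The words of layer $j$ contribute $q\beta_j$ to each outer pair and $q^2\beta_j\le G_j-1$ to each inner pair of that layer.

Add two-letter words so that the counts among payload words are:

- $G$ for each outer pair;
- $G-1$ for each inner pair of layer $0$;
- $G_j+1$ for each inner pair of layer $j\ge1$.

A pair in a payload word that involves a merged token determines the word's inner pair and at least one flank. This gives a third fact.

- **(F3)** Such a pair has count at most $G/q$ and does not occur in control words.

### A.2 The Greedy Run

**Lemma A.1.** *Let the program be admissible. For $r=0,\dots,R-1$ in turn, greedy fires $c_r$, $s_{v_r,k}$ and $a_{v_r,k}$, where $k$ is the number of earlier rounds with value $v_r$. Each of these $6R$ merges has gain above $G$. Afterwards, every hub pair has count at most $G-2U$.*

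*Proof.* Assume the claim for the rounds before $r$, and let $n_v$ of them have value $v$. Hub pairs of fired letters have count zero. The unfired selectors and records of value $v$ are those with $k\ge n_v$. We first determine the counts of unfired letters.

*Conflict words.* Let a selector or record $z$ be fired, and let $z'$ be an unfired one of a different value. The merge $[h,z]$ removes $6U$ occurrences of $(z',h)$, and $[z,h]$ removes $6U$ occurrences of $(h,z')$. Conflict words cause no other losses to unfired letters.

*Lookup words.* By Proposition 3.2, a lookup word of round $i$ that ends in an unfired selector $s$ can lose $(h,s)$ only when $c_i$ is fired. It does so exactly when its earlier letters were fired in order. The only record fired between two consecutive clocks is the record of that round, so exactly one choice of records qualifies. For $i\le r$, firing $c_i$ therefore lowers $(h,s)$ by $2$ if $s$ has a value other than $v_i$, and by $0$ otherwise.

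*Selectors.* Consider an unfired selector $s$ of value $v$. A completed round of another value lowers $(h,s)$ by $12U+2=P$, through conflict and lookup words. It also lowers $(s,h)$ by $P$, through conflict and offset words. A round of value $v$ lowers neither. At the start of round $r$, the two counts of $s_{v,k}$ are thus exactly
$$\theta_{r+k-n_v}\quad\text{and}\quad\theta_{r+k-n_v}-1. \tag{4}$$

*Records and clocks.* Each hub pair of an unfired record loses $12U$ in conflict words per round of another value. It loses less than $U$ in light words altogether. Since $2R<U$, the two counts of $a_{v,k}$ differ by less than $U$ from
$$\theta_{r+k-n_v}-2U\quad\text{and}\quad\theta_{r+k-n_v}-4U. \tag{5}$$
Each hub pair of an unfired clock has lost less than $U$. These error bounds allow for all occurrences in light words, so they cover further losses there during round $r$. Note also that $[h,z]$ can destroy $(z,h)$ only in light words, and never when $z$ is a selector.

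*Other pairs.* Payload words contain no $h$ and are still untouched. By (F2), every pair that is not a hub pair has count at most $G+2K<\theta_r-8U$. Hub pairs of clocks after $c_r$ are also below $\theta_r-8U$.

We can now follow round $r$. Write $s$ and $a$ for the selector and record with indices $(v_r,n_{v_r})$. They exist by admissibility.

1. The count of $(h,c_r)$ exceeds $\theta_r+3U$. That of $(c_r,h)$ lies in $(\theta_r+U,\theta_r+2U]$, both before and after $[h,c_r]$ is applied. All other counts are at most $\theta_r$. Greedy fires $c_r$.
2. For unfired selectors $s'$ of other values, $(h,s')$ has now dropped by $2$. So $(h,s)$ has count $\theta_r$ and every other pair has at most $\theta_r-1$. Greedy merges $[h,s]$, which lowers each such $(s',h)$ by $6U$. Now $(s,h)$ has count $\theta_r-1$ and every other pair has at most $\theta_r-2$. Greedy merges $[s,h]$.
3. All remaining pairs, except the hub pairs of $a$, now have count at most $\theta_r-6U$. The count of $(h,a)$ exceeds $\theta_r-3U$. That of $(a,h)$ lies in $(\theta_r-5U,\theta_r-3U)$, both before and after $[h,a]$ is applied. Greedy fires $a$.

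All six gains exceed $\theta_{R-1}-5U>G$. After the last round, (4) and (5) bound every remaining hub pair by $\theta_R=G-2U$. ∎

**Lemma A.2.** *Let the program be admissible. In every greedy run on the corpus, all $M$ gains exceed $G/16$. On rejection, merges $6R+1,\dots,M$ are outer and the utility is at least $MG$. On acceptance, merge $6R+1$ is inner, at most $\varepsilon M/2$ merges are not inner, and the utility is at most $(\alpha+\varepsilon/2)MG$.*

*Proof.* Consider a switch word just before its letter $u_i$ is fired. By Proposition 3.2, its last $h$ has been merged exactly when its record $a_{v^*,k}$ was fired in round $\rho$. In that case its pair $(u_i,w_i)$ survives. Otherwise $[h,u_i]$ destroys it. After $6R$ merges, every inner pair of layer $0$ therefore has count $G-1$ on rejection and $G+1$ on acceptance.

**Case 1: Rejection.** The outer pairs have count $G$, and all other pairs have less. Merging an outer pair leaves the counts of the other outer pairs unchanged. By (F3), it creates no competitor. Since there are $m^2\ge M$ outer pairs, all remaining merges are outer and have gain $G$.

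**Case 2: Acceptance.** The $m$ pairs of layer $0$ have the largest count and share no letters. By (F2) and (F3), they are the next $m$ merges. After that, every pair in a control word has $h$ in its yield, and no pair in a payload word does. Each later merge thus acts on only one of the two parts.

Suppose that the payload pairs merged so far are all the layers before $j$ and a proper subset of layer $j$, where $1\le j<m$. Each remaining pair of layer $j$ has count $G_j+1$. Outer pairs have count at most $G_j$, later layers at most $G_j-1$, and other payload pairs at most $G/q<G_j$. The next merge in the payload is therefore in layer $j$.

By induction, greedy merges only inner pairs in the payload. There are $m^2\ge M$ of them, so one is available at every step, and every gain exceeds $G/16$ by (3). Merges that are not inner act only on control words. By (F1), there are at most $16\cdot121R<\varepsilon M/2$ of them. By (F1) and (3), the utility is at most
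$$
\begin{aligned}
121RG+m\sum_{j<m}(G_j+1)
&\le121RG+\frac{m^2G}{2}\Big(1-(1-1/q)^{2q}\Big)+m^2(q^2+1)\\
&=121RG+(\alpha+o(1))MG\\
&\le(\alpha+\varepsilon/2)MG. \qquad∎
\end{aligned}
$$

### A.3 From a Corpus to a String

*Proof of Proposition 3.4.* Alice writes the lookup words of her rounds. She adds padding until every hub pair occurs exactly $U$ times among her words. Bob writes all the other words. He can complete the padding because he knows Alice's contribution to every count, and because $U+G/32<G-6U$.

Take $Z=\lceil M/2\rceil$ new separators $\#_1,\dots,\#_Z$. A player whose words are $\omega_1,\dots,\omega_n$, listed with multiplicity, writes
$$\prod_{i=1}^{Z}\big(\#_i\,\omega_1\,\#_i\,\omega_2\cdots\#_i\,\omega_n\big).$$
The alphabet has $1+R+2DK+2q+m+Z\le M$ letters. The corpus has length $\mathcal O(MG)$, so $|\boldsymbol y|=\mathcal O(M^2G)\le M^{t+10}$. Note that $ZG=32g$.

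Each letter occurs at most $121RG+2mG\le122RG$ times in the corpus. A pair consisting of a separator and a token determines the first or last letter of the adjacent word. Its count is therefore at most $122RG+2<2g$, where the $2$ accounts for the places at which the blocks of that separator begin.

While no separator has been merged, every other pair has $Z$ times its count and gain in the corpus. In particular, initial counts are at most $2GZ=64g$. For an admissible program, Lemma A.2 shows that the largest gain exceeds $ZG/16=2g$ at each of the $M$ steps. So no separator is merged, and a greedy run on $\boldsymbol y$ is a greedy run on the corpus with all gains multiplied by $Z$. Lemma A.2 now gives the three properties. ∎

### A.4 From Letters to Bytes

**Definition A.3.** Partition an alphabet of size $2^k$ into $n=2^{\lfloor k/2\rfloor+1}$ classes of size $d=2^{\lceil k/2\rceil-1}\le n/2$. A string is **balanced** if there is an integer $\lambda\ge1$ with the following property. For every letter and every class, the number of positions at which that letter is followed by a member of that class lies in $[\lambda,2\lambda)$.

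**Lemma A.4.** *Let $k\ge9$ and $k'=\lfloor k/2\rfloor+2$. There is an injective code of the $2^k$ letters by pairs over $2^{k'}$ letters that maps balanced strings to balanced strings. On the image of a balanced string, greedy's first $2^k$ merges are exactly the codewords.*

*Proof.* The new letters are $A_i$ and $B_i$ for $i\in\mathbb Z_n$. Encode letter $j$ of class $i$, where $0\le j<d$, as $A_iB_{i+j}$.

In a balanced string, each letter occurs at least $n\lambda$ times and at most $n(2\lambda-1)+1<2n\lambda$ times. So each codeword has count at least $n\lambda$, and merging other codewords does not change this. Each $B_b$ ends exactly $d$ codewords, so a pair $(B_b,A_i)$ has count below $2\lambda d\le n\lambda$. While only codewords have been merged, every token pair other than a codeword straddles one fixed pair $(B_b,A_i)$. Its count is therefore below $n\lambda$, and greedy merges all the codewords first.

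The new alphabet needs $n'=2^{\lfloor k/4\rfloor+2}$ classes. For $k\ge9$, this number divides both $d$ and $n$. Classify the new letters by their index modulo $n'$, and put $\lambda'=\lambda nd/n'$. The number of times $A_i$ is followed by a given class is a sum of $d/n'$ old letter frequencies. The number for $B_b$ is a sum of $dn/n'$ old letter–class counts. Both lie in $[\lambda',2\lambda')$. ∎

*Proof of Proposition 3.5.* Let $Q=2^k$ lie in $[256M,512M)$. Extend $Y$ to an alphabet $\Gamma_0\cup\Gamma_1$ of size $Q$, with classes as in Definition A.3. Arrange that each class has $d/2$ letters in each of $\Gamma_0$ and $\Gamma_1$, that $Y\subseteq\Gamma_0$, and that each class contains at most $d/256$ letters of $Y$.

Join every letter of $\Gamma_0$ to every letter of $\Gamma_1$ by $g$ arcs in each direction. Let $E$ be the string traced by an Euler tour that starts and ends in $\Gamma_1$. In $E$, each letter is followed by each class exactly $\lambda=gd/2$ times. Appending $\boldsymbol y$ adds at most $64g\cdot d/256+1<\lambda$ to each of these numbers. Hence $E\boldsymbol y$ is balanced.

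No two letters of $Y$ are adjacent in $E$ or across its end. A pair involving a letter outside $Y$ has count at most $g+1\le2g$, and this remains true as merges are applied within $\boldsymbol y$. All greedy gains on $\boldsymbol y$ exceed $2g$. The first $M$ greedy merges on $E\boldsymbol y$ therefore form a greedy run on $\boldsymbol y$.

Apply Lemma A.4 until at most $256$ letters remain. Let $\varphi$ be the composed code, and put $\boldsymbol x_0=\varphi(E)$. Greedy undoes the encodings one at a time and arrives at $E\boldsymbol y$, up to renaming. Each encoding at least halves the alphabet, so this takes a fixed number $M'<2Q<1024M$ of merges.

There are at most $k-8$ encodings, so the codewords of $\varphi$ have length below $2M$. The byte string has length at most
$$2M\big(Q^2g/2+1+M^{t+10}\big)=\mathcal O(M^{t+11})\le M^{t+12}. \qquad∎$$

## B BPE Variants

The lower bounds extend to three common variants of training, under the same conditions on the parameters.

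### B.1 Overlapping Counts

Many implementations rank pairs by count rather than by gain. Every merge in the analyzed part of our runs joins two different tokens, and every upper bound on a competitor is a bound on its count. Theorems 3.7 and 3.8 therefore hold for this rule too. Theorem 5.1 relies on (2), which is specific to ranking by gain.

### B.2 Word Boundaries

Training often forbids merges across words. Lemma A.2 is a statement about this setting, so the proof of Theorem 3.7 applies to a stream of words without the separator step. All words have length at most $6t+3=\mathcal O(\log S/\log M)$. When $S$ is polynomial in $M$, words of constant length already force $\Omega(M)$ passes.

### B.3 Distributed Training

Our proofs use the streaming algorithm only to obtain a two-party protocol. They therefore also apply to two machines that each store part of the string and have unlimited memory. If the machines exchange at most $S$ bits in total, they need $\Omega(M\log M/\log S)$ rounds of communication for the tasks of Theorems 3.7 and 3.8.
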